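# Minimax Rates for Graph-Based Semi-Supervised Learning with a Neural Nonresponse Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-based joint model with nonignorable missingness (GNM) of Zhou et al. corrects a node classifier by modelling the labelling probability with a neural network and a tilting parameter. Its identifiability does not say how accurate the correction can be on one given graph. We consider binary responses on $N$ vertices, of which order $n$ are labelled. The response network is a ReLU network with $W$ weights and $L$ layers, where $W$ is at least twice the feature dimension and $L$ lies between a constant and $W$. For every graph, every bounded outcome model and every feature matrix with polynomially separated rows, we prove that the minimax errors for the tilt and for the class probabilities are, up to logarithmic factors, at least
$$n^{-1/2}+\min\Big\{1,\ \sqrt{WL/N},\ WL/\sqrt{nN}\Big\}.$$
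This bound is attained up to logarithms, with high probability over i.i.d. features, on bounded-degree graphs with a local parametric outcome model that depends on the neighbours. For class probabilities the match is proved when $n\le N^{3/4}$, and an example shows that a further term can be necessary for larger $n$.

## 1 Introduction

In graph-based semi-supervised learning, whether a vertex is labelled may depend on its label. Zhou et al. [1] address this with GNM. A graph neural network models the outcome, while a second network, applied to the features of a single vertex, enters an exponential tilting model for the response probability. They study identifiability up to prediction equivalence and show that inverse probability weighting (IPW) gives unbiased estimating equations when the response model is known. Their conditions place no limit on the size of the response network. However, identifiability compares models at all possible feature matrices, and the analyst sees only one. We ask how much bias can be removed on that one graph.

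Exponential tilting with an instrument has been studied for independent samples [2, 3], recently also with a weak instrument [4]. Risk bounds for graph networks [5] and semi-supervised inference with a vanishing labelling rate [6] concern ignorable nonresponse. Every nonignorable model has an equally well fitting ignorable counterpart if the latter is unrestricted [7]. Together with memorization results [8], this suggests that correction must fail once $WL$ exceeds $N$, but it says nothing about smaller networks.

The closest rates are for partially linear models with black-box nuisance classes [9, 10, 11]. For a correctly specified class of complexity $D$, the rate in [9, 10] is $n^{-1/2}+D/n$ up to logarithms, with lower bounds obtained from sparse linear classes under random designs. Our rate has this form when $n=N$. Our lower bound, however, holds for ReLU networks at each separated design. The rate also distinguishes labels from vertices, and remains informative when $D$ is far larger than $n$.

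Our contributions are as follows.

- We show that a mixture of ignorable GNMs can match a nonignorable GNM to within $1/N$ in total variation, using networks much too small to memorize the graph. This gives a lower bound on every graph with separated features, however strong the instrument (Theorem 3.1).
- We prove a soft covering lemma for signs with bounded independence, and compute such signs with small networks (Lemmas 5.1 and 5.2).
- For i.i.d. features and bounded receptive fields, we give an estimator that uses the neighbours as an instrument (Theorem 3.2). It need not estimate the response network consistently.
- For parametric outcome models the bounds for the tilt match. Up to logarithms, root-$n$ estimation is possible exactly when $WL\lesssim\max\{\sqrt N,N/n\}$. As $n$ grows, consistency is possible exactly when $WL\ll N$ (Corollary 3.3).

Soft covering is due to Wyner [12] and Han and Verdú [13]. The version in [14] limits the independence between codewords, whereas ours limits it between coordinates. The principle that bounded independence fools products of small total variance appears in [15]. Networks computing pseudorandom generators appear in [16], and we use the projection and bit extraction techniques of [8, 17]. Lower bounds from mixtures over a nuisance function follow [18].

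## 2 Model Description

Fix a graph on $N$ vertices with features $\mathbf x=[x_1,\dots,x_N]^T\in R^{N\times p}$. We use the following notation.

(i). $\sigma(t)=1/(1+e^{-t})$. For $f,f'\in R^N$, $\langle f,f'\rangle=N^{-1}\sum_if_if_i'$ and $\|f\|^2=\langle f,f\rangle$. For arrays $(f_{iy})$ we also sum over $y\in\{0,1\}$.

(ii). The response $y_i\in\{0,1\}$ is observed when $r_i=1$. The label budget $n\in[1,N]$ is known, and $\rho=n/N$.

(iii). $\mathcal G$ is a nonempty class of outcome models. Each $g\in\mathcal G$ maps the graph and its features to $(g_1,\dots,g_N)\in[-1,1]^N$. This is $\mathscr G^A(\mathbf x;\theta_g)\beta$ in [1].

(iv). $\mathcal H$ consists of ReLU networks on $R^p$ with at most $W$ weights, counting biases, and at most $L$ layers, truncated to $[-1,1]$. Weights are arbitrary reals and skip connections are allowed.

Given $\mathbf x$, the pairs $(y_i,r_i)$ are independent, with
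$$\mu_i=P(y_i=1)=\sigma(\alpha+g_i),\qquad \pi_{iy}=P(r_i=1\mid y_i=y)=\sigma\{\log\rho+h(x_i)+\phi y\}.\tag{1}$$
The parameter $\theta=(\alpha,g,h,\phi)$ ranges over $\Theta=[-1,1]\times\mathcal G\times\mathcal H\times[-1,1]$. The expected number of labels is of order $n$, and nonresponse is ignorable when $\phi=0$.

Both $\phi$ and $\mu$ are invariant under the prediction equivalence of [1]. Their minimax risks are
$$\mathcal R_\phi=\inf_{\hat\phi}\sup_{\theta\in\Theta}E_\theta|\hat\phi-\phi|,\qquad \mathcal R_\mu=\inf_{\hat\mu}\sup_{\theta\in\Theta}E_\theta\|\hat\mu-\mu\|.$$
As in [1], the vertices are the whole population and we condition on $\mathbf x$. Thus the least favourable $h$ may depend on the given graph and features. For $D>0$, write
$$a_D=\min\{1,\sqrt{D/n}\},\qquad \tau_D=\min\{1,\sqrt{D/N}\}.$$

## 3 Estimation

We first give the lower bound and then an estimator. Proofs are collected in Section 5.

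### 3.1 Lower Bound

**Definition 3.1.** *The matrix $\mathbf x$ is **$\nu$-separated** if its rows are distinct and the ratio of their largest to their smallest pairwise Euclidean distance is at most $N^\nu$.*

For example, distinct binary feature vectors with $p\le N^2$ are $1$-separated.

**Theorem 3.1.** *For each $\nu>0$ there are $c,L_0,N_0>0$ with the following property. Let $N\ge N_0$ and assume:*

*(A1) $\mathbf x$ is $\nu$-separated.*

*(A2) $W\ge2p$ and $L\ge L_0$.*

*Put $D=W\min\{L,W/\log^4N\}/\log N$. Then, on every graph and for every $\mathcal G$:*

*(i) Suppose $W\ge N^{1/4}$, $g\in\mathcal G$ and $0\le\phi\le c\,a_D\tau_D$. There are $\Delta\in[\phi/4,\phi]$ and a prior on $h\in\mathcal H$ such that the observed-data law under $(0,g,0,\phi)$ is within total variation $1/N$ of the mixture of the laws under $(\Delta,g,h,0)$.*

*(ii) Whether or not $W\ge N^{1/4}$,*
$$\min\{\mathcal R_\phi,\mathcal R_\mu\}\ge c\,(n^{-1/2}+a_D\tau_D).$$

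The nonignorable model in (i) has a response probability that depends on $y_i$ alone, as in the simulations of [1]. The theorem applies even if $g$ is known. In the setting of (i), every level-$t$ test of ignorability has power at most $t+1/N$ against this model.

### 3.2 Estimation Approach

For the upper bound we assume three conditions.

(B1) The features are i.i.d. from a known law.

(B2) There are fixed sets $\mathcal N_i\ni i$ such that, for all $g\in\mathcal G$, $g_i$ depends only on $(x_j)_{j\in\mathcal N_i}$. Each $\mathcal N_i$ meets $\mathcal N_j$ for at most $\Lambda$ indices $j$. In the supremum norm over $i$ and $\mathbf x$, $\mathcal G$ contains an $N^{-2}$-net of size at most $e^d$, where $d\ge\log N$.

(B3) $N^{-1}\sum_iE\,\mathrm{Var}(g_i\mid x_i)\ge\kappa>0$ for all $g\in\mathcal G$.

On a bounded-degree graph, a fixed graph convolutional architecture with bounded weights and features satisfies (B2) with $d=O(\log N)$. Condition (B3) is a quantitative form of the instrument condition in [1], with the neighbours' features as the instrument.

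Let $H_i=e^{h(x_i)}$, $Z_{iy}=\rho^{-1}1(r_i=1,y_i=y)$, $u_{iy}=E_\theta Z_{iy}$ and $q_i=P_\theta(r_i=0)=1-\rho(u_{i0}+u_{i1})$. The quantities $H_i,u_{iy},q_i$ lie between positive absolute constants. Model (1) gives the usual tilting identity [2, 3],
$$u_{i0}+e^{-\phi}u_{i1}=H_iq_i.\tag{2}$$
Moreover,
$$\frac{\partial(u_{i1}/q_i)}{\partial g_i}=\frac{\mu_i(1-\mu_i)\pi_{i1}(1-\pi_{i0})}{\rho q_i^2}\ge c>0.\tag{3}$$

Primes will denote the same quantities under another parameter $\theta'$. If $u=u'$ for almost all $\mathbf x$, then (2) makes $(e^{-\phi'}-e^{-\phi})u_{i1}/q_i$ a function of $x_i$ alone. By (3) and (B3), $\phi=\phi'$, and hence $H=H'$ and $\mu=\mu'$ almost surely. So Theorem 3.1 applies in particular to identifiable models.

**Estimator of $\phi$**

Let $D_+=d+WL\log^2N$, and define
$$v_i^g=g_i-E(g_i\mid x_i),\qquad M_i(\theta')=\{Z_{i0}+e^{-\phi'}Z_{i1}-(1-r_i)H_i'\}/q_i'.$$
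For a large constant $C_1$, take $(\hat h,\hat\phi)$ from any $\theta'\in\Theta$ satisfying
$$\|Z-u'\|^2\le\inf_{\theta''\in\Theta}\|Z-u''\|^2+C_1D_+/n,\tag{4}$$
$$\sup_{g\in\mathcal G}|\langle v^g,M(\theta')\rangle|\le C_1\sqrt{d/n}.\tag{5}$$
If there is none, choose any element of $\Theta$.

**Estimator of $\mu$**

We use the IPW loss with weights $\omega_{iy}=\pi_{i0}/\pi_{iy}$. This normalization makes the weights depend on $h$ only at order $\rho$. Compute $\hat\omega$ from $(\hat h,\hat\phi)$, and let $\hat\mu$ minimize
$$N^{-1}\sum_{i,y}Z_{iy}\hat\omega_{iy}(y-\mu_i')^2\tag{6}$$
over $(\alpha',g')$, to within $1/N$.

**Theorem 3.2.** *Assume (B1)–(B3) and $W\ge2p$, and put $D=D_+$. With probability at least $1-1/N$ over $\mathbf x$,*
$$\sup_\theta E_\theta|\hat\phi-\phi|\le C\{\sqrt{d/n}+a_D\tau_D\},\qquad \sup_\theta E_\theta\|\hat\mu-\mu\|\le C\{\sqrt{d/n}+a_D(\tau_D+\rho)\},$$
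*where $C$ depends only on $\Lambda$ and $\kappa$.*

We do not claim that these estimators can be computed efficiently.

### 3.3 Minimax Rate

**Corollary 3.3.** *Assume (A2), $L\le W$ and (B1)–(B3), with $\nu,\Lambda,\kappa$ fixed and $d=O(\log N)$. For every $\nu$-separated $\mathbf x$ in the event of Theorem 3.2, up to powers of $\log N$,*
$$\mathcal R_\phi\asymp n^{-1/2}+\min\Big\{1,\ \sqrt{WL/N},\ WL/\sqrt{nN}\Big\}.$$
*The same holds for $\mathcal R_\mu$ if $n\le N^{3/4}$.*

| Size of the response network | Rate, up to logarithms |
|---|---|
| $WL\le\max\{\sqrt N,N/n\}$ | $n^{-1/2}$ |
| $\sqrt N\le WL\le n$ | $WL/\sqrt{nN}$ |
| $\max\{n,N/n\}\le WL\le N$ | $\sqrt{WL/N}$ |
| $WL\ge N$ | $1$ |

Within the third regime, more labels do not improve the rate, but more unlabelled vertices do. By contrast, if $\phi=0$ is known, the proof of Theorem 3.2 shows that (6) with unit weights has error $O(\sqrt{d/n})$ for all $W$ and $L$. The dependence on the response network is therefore entirely the cost of allowing nonignorability.

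The Cora experiment in [1] has $N=2708$ and a response network with over $1.8\times10^5$ weights. Our asymptotic theorem requires depth $L_0$ and does not cover that particular architecture. It does show that identifiability alone cannot guarantee accuracy when weights outnumber vertices.

## 4 Examples

The first example shows that the extra term $\rho a_D$ in Theorem 3.2 cannot be dropped.

**Proposition 4.1.** *Let the graph be a cycle with i.i.d. uniform features on $[0,1]$. Let $N$ be large, $W\ge N^{1/4}$ and $L\ge L_0$, with $L_0$ and $D$ as in Theorem 3.1 for $\nu=3$. There is a two-element class $\mathcal G$ satisfying (B2) and (B3) with $\Lambda=5$ and $\kappa=1/48$, such that $\mathcal R_\mu\ge c\rho a_D$ with probability at least $1-2/N$.*

The second extends the construction to the continuous model of [1]. We do not prove a matching upper bound for this case.

**Proposition 4.2.** *Replace the outcome model in (1) by $y_i\sim N(\alpha+g_i,1)$. After decreasing $c$, Theorem 3.1(i) holds with $\Delta=\phi$ and total variation at most $1/N+C\phi\sqrt{n^3/N^2}$. In particular, under its assumptions, $\mathcal R_\phi\ge c\,a_D\tau_D$ when $n\le N^{2/3}$.*

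## 5 Theorem Proofs

The constants $c,C>0$ may change from line to line. They depend only on $\nu$ in the lower bounds, and only on $\Lambda,\kappa$ in the upper bound.

### 5.1 Lemmas and proofs

**Lemma 5.1.** *Let $k\ge2$ be even, and let $w\in\{\pm1\}^m$ have uniform, $2k$-wise independent coordinates. Let $Q_i^\pm$ be positive probability mass functions on a finite set, and let $|b_i|<1$. Put*
$$P_i=\frac{1+b_i}2Q_i^++\frac{1-b_i}2Q_i^-,\qquad \lambda_i^0=\operatorname{artanh}b_i,\qquad \lambda_i(o_i)=\lambda_i^0+\frac12\log\frac{Q_i^+(o_i)}{Q_i^-(o_i)},$$
*and $P=\bigotimes_iP_i$. If $\sum_i(\lambda_i^0)^2\le k/100$, some mixture $Q$ of the laws $\bigotimes_iQ_i^{w_i}$, over the support of $w$, satisfies*
$$\mathrm{TV}(P,Q)\le5e^{-0.8k}+P\Big\{\sum_i\lambda_i(o_i)^2>k/100\Big\}.$$

**Proof:** Let $T$ be the Taylor polynomial of $e^z$ of degree $k-1$. Since $k$ is even,
$$0\le e^z-T(z)\le e^{\max(z,0)}z^k/k!.\tag{7}$$
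Consider any $X=\sum_i\lambda_iw_i$ with $V=\sum_i\lambda_i^2\le k/100$. For fully independent signs, odd moments vanish, $Ee^X=\prod_i\cosh\lambda_i$, and $EX^{2j}/(2j)!\le(V/2)^j/j!$. At $j=k/2$ the last bound is at most $(e/100)^{k/2}\le e^{-1.8k}$, and it then decreases by a factor of at least $100$ at each step. Also $|T(z)|\le e^{|z|}$. Moments of order at most $2k$ are the same for our signs, so
$$\frac{EX^k}{k!}\le e^{-1.8k},\qquad 0\le\prod_i\cosh\lambda_i-ET(X)\le2e^{-1.8k},\qquad E\{T(X)^2\}\le2e^{0.02k}.\tag{8}$$

Let $X_0=\sum_i\lambda_i^0w_i$ and $\Gamma=\{X_0\le k\}$. By (8) and Markov's inequality, $\Pr(\Gamma^c)\le e^{-1.8k}$. Hence (7), (8) and the Cauchy–Schwarz inequality give
$$E(1_\Gamma e^X)\ge ET(X)-E\{1_{\Gamma^c}|T(X)|\}\ge(1-4e^{-0.8k})\prod_i\cosh\lambda_i.$$
The inequality $1_\Gamma e^{X_0}\le T(X_0)+e^kX_0^k/k!$ holds on $\Gamma$ by (7), and off $\Gamma$ because its right side is positive there. Thus
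$$E(1_\Gamma e^{X_0})\le(1+e^{-0.8k})\prod_i\cosh\lambda_i^0.$$

Take the prior whose density with respect to the law of $w$ is proportional to $1_\Gamma e^{X_0}$. We have
$$1+b_iw_i=\frac{e^{\lambda_i^0w_i}}{\cosh\lambda_i^0},\qquad \frac{(1+b_iw_i)Q_i^{w_i}(o_i)}{P_i(o_i)}=\frac{e^{\lambda_i(o_i)w_i}}{\cosh\lambda_i(o_i)}.$$
Whenever $\sum_i\lambda_i(o_i)^2\le k/100$, the choice $\lambda_i=\lambda_i(o_i)$ therefore yields
$$\frac{Q(o)}{P(o)}=\frac{E(1_\Gamma e^X)/\prod_i\cosh\lambda_i}{E(1_\Gamma e^{X_0})/\prod_i\cosh\lambda_i^0}\ge1-5e^{-0.8k}.$$
Summing $(P(o)-Q(o))_+$ concludes the proof. ∎

In the next two lemmas, assume (A1), (A2) and $W\ge N^{1/4}$, with $L_0,N_0$ large and $D$ as in Theorem 3.1.

**Lemma 5.2.** *There are an ordering of the vertices, an integer $B\ge1$ and an even $k\ge10^4\log N$, with $kB\ge c\min\{D,N\}$, such that the following holds. For each partition into at most $B$ consecutive blocks, there is a random ReLU network with at most $0.9W$ weights and $L-5$ layers whose outputs $w_i$ at $x_i$ are uniform signs. Different blocks are independent, and the signs within a block are $2k$-wise independent.*

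**Proof:** Exactness is needed only on finitely many inputs, so we can use two elementary constructions. First, a step function with $m\ge1$ jumps on a finite subset of $R$ is a constant plus $m$ ramps. It costs $O(m)$ weights and $O(1)$ layers. Second, a polynomial over $\mathbb F_2$ with $m$ monomials of degree at most $j$ costs $O(mj)$ weights and $O(1)$ layers. Indeed, each monomial is one ReLU, and parity is a step function of their sum.

*Step 1: identifiers.* By a union bound, with positive probability a standard Gaussian projection multiplies every pairwise distance by a factor in $[N^{-2},N]$. Hence some affine function $\xi$ maps the $x_i$ into $[0,N^{\nu+3}]$ with gaps at least one. The integers $t_i=\lfloor\xi(x_i)\rfloor$ are distinct and have $\ell=O(\log N)$ bits. Order the vertices by $t_i$.

Extract the bits in groups of $\lfloor(\log_2N)/5\rfloor$, most significant first, subtracting each group before extracting the next. Each bit is a step function of the current remainder with at most $N^{1/5}$ jumps. The cost is $p+O(N^{1/5}\log N)$ weights and $O(1)$ layers.

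*Step 2: powers.* Regard $t=t_i$ as an element of $\mathbb F_{2^\ell}$, and let $k_0=2\lceil5000\log N\rceil$. Squaring is $\mathbb F_2$-linear and multiplication is bilinear. So for $j\le2k_0$, each coordinate of $t^j$ has degree at most $1+\log_2(2k_0)$ in the bits of $t$. All these powers can be computed with $\ell^{O(\log\log N)}=N^{o(1)}$ weights and $O(1)$ layers.

*Step 3: coefficients.* For a small $c_1>0$, put
$$R=\lceil c_1\min\{L,W/\log^4N\}\rceil,\qquad k=Rk_0,\qquad B=\min\{N,\lfloor c_1W/\log^2N\rfloor\}.$$
Then $kB\ge c\min\{D,N\}$. For each block, independently draw a uniform polynomial of degree less than $2k$ over $\mathbb F_{2^\ell}$. By interpolation, its values at any $2k$ or fewer distinct points are independent and uniform. Let $w_i$ be the first coordinate of its value at $t_i$, written as a sign.

Split the coefficients into $R$ chunks, highest degrees first. Each chunk has $J=2k_0\ell$ bits. Store them in $J$ real numbers, the $r$-th binary digit of the $j$-th number being the $j$-th bit of the $r$-th chunk. As the block varies, each number is a step function of $\xi$. Retrieving all of them costs $O(B\log^2N)$ weights and $O(1)$ layers.

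*Step 4: evaluation.* Start from $z=0$. In each of $R$ rounds, remove the leading digit of each stored number to obtain coefficients $\gamma_j$, and update
$$z\leftarrow z\,t^{2k_0}+\sum_{j<2k_0}\gamma_jt^j.$$
Each of the $\ell$ new bits is a quadratic polynomial, with $O(k_0\ell^2)$ monomials, in bits already computed. A round therefore costs $O(\log^4N)$ weights and $O(1)$ layers. After $R$ rounds, $z$ is the value of the polynomial.

In total we use $p+o(W)+O(B\log^2N+R\log^4N)$ weights and $O(R)$ layers. Taking $c_1$ small, and then $L_0,N_0$ large, concludes the proof. ∎

**Lemma 5.3.** *There is $c_0>0$ with the following property. Let $U$ be a set of vertices. For $i\in U$, let $Q_i^\pm,b_i,P_i$ be as in Lemma 5.1, on a set containing a symbol $*$ for "unlabelled". Suppose that, for some $b\le1/2$ and $\eta\le1$:*

*(C1) $|b_i|\le b$ and $P_i(o\ne*)\le5\rho$.*

*(C2) $|\log\{Q_i^+(o)/Q_i^-(o)\}|$ is at most $3\eta$ for $o\ne*$, and at most $3\eta\rho$ for $o=*$.*

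*(C3) $|U|(b^2+\rho\eta^2)\le c_0\min\{D,N\}$.*

*Then some prior on networks of the size in Lemma 5.2, with outputs $w_i\in\{\pm1\}$, makes the mixture of $\bigotimes_{i\in U}Q_i^{w_i}$ lie within total variation $1/N$ of $\bigotimes_{i\in U}P_i$.*

**Proof:** Apply Lemma 5.2 with blocks containing at most $m=\lceil|U|/B\rceil$ members of $U$ each. For small $c_0$ and large $N$, (C3) gives $m(b^2+\rho\eta^2)\le k/20000$. Write $r_i=1(o_i\ne*)$. Then
$$(\lambda_i^0)^2\le4b^2,\qquad \lambda_i(o_i)^2\le8b^2+5\eta^2(r_i+\rho).$$
Within a block, $\sum_i\lambda_i(o_i)^2>k/100$ thus implies $\eta^2\sum_ir_i>k/1000$. Since
$$E\exp\Big(\eta^2\sum_ir_i\Big)\le e^{10m\rho\eta^2}\le e^{k/2000},$$
this event has probability at most $e^{-k/2000}\le N^{-5}$. Lemma 5.1 gives distance at most $6N^{-5}$ for the block.

Take the product of the block priors. The blocks in Lemma 5.2 are independent, so every sign vector in the support of this product is computed by one of its networks. Adding at most $N$ distances concludes the proof. ∎

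### 5.2 Proof of Theorem 3.1

**Part (i):** Let $\rho_0=\rho/(1+\rho)$ and $\Delta=\log\{\sigma(\log\rho+\phi)/\rho_0\}$. Since $(\log\sigma)'\in[1/4,1]$ on $(-\infty,1]$, we have $\Delta\in[\phi/4,\phi]$. Under $(0,g,0,\phi)$, vertex $i$ is labelled with probability
$$\bar\pi_i=\rho_0\{1+\sigma(g_i)(e^\Delta-1)\},\qquad 0\le\bar\pi_i/\rho_0-1\le2\phi.\tag{9}$$
Given that it is labelled, its response equals one with probability $\sigma(\Delta+g_i)$.

Put $\eta=c_2a_D$ and $b=c_2\tau_D$, where $c_2\le1/4$ and $2c_2^2\le c_0$. Define
$$h_\pm=\log\frac{1\pm\eta}{1\mp\eta\rho}\in[-1,1],\qquad\text{so that}\qquad \sigma(\log\rho+h_\pm)=\rho_0(1\pm\eta).$$
Let $Q_i^\pm$ be the observed-data law at vertex $i$ with intercept $\Delta$, tilt zero and $h(x_i)=h_\pm$. Set $b_i=(\bar\pi_i/\rho_0-1)/\eta$. Then $P_i$ is exactly the observed-data law at $i$ under $(0,g,0,\phi)$.

If $\phi\le\eta b/2$, (C1) follows from (9). The absolute log ratios in (C2) are $2\operatorname{artanh}\eta\le3\eta$ and $2\operatorname{artanh}(\eta\rho)\le3\eta\rho$. With $U$ the set of all vertices, (C3) holds because
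$$N(b^2+\rho\eta^2)=c_2^2(\min\{D,N\}+\min\{D,n\}).$$
An affine change of the output turns $w_i=\pm1$ into $h_\pm$. Lemma 5.3 now proves (i).

**Part (ii):** Suppose a target is constant under each of two priors, its two values are at distance $t$, and the mixtures have total variation at most $1/2$. By the triangle inequality, the two Bayes risks of any estimator sum to at least $t/2$. In part (i), the tilts differ by $\phi$ and the probability vectors by $\|\sigma(\Delta+g)-\sigma(g)\|\ge\phi/40$. This gives the bound $c\,a_D\tau_D$ when $W\ge N^{1/4}$.

For any $W$, compare $(0,g,0,\phi)$ with $(\Delta,g,0,0)$. Only the labelling probabilities differ. By (9), the Kullback–Leibler divergence is at most
$$\sum_i\frac{(\bar\pi_i-\rho_0)^2}{\rho_0(1-\rho_0)}\le4n\phi^2.$$
Taking $\phi=1/(4\sqrt n)$ and using Pinsker's inequality gives the bound $cn^{-1/2}$. Finally, if $W<N^{1/4}$, then $D\le\sqrt N$ and $a_D\tau_D\le n^{-1/2}$. ∎

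### 5.3 Proof of Theorem 3.2

Write $s=\sqrt{d/n}$, $a=a_D$ and $\tau=\tau_D$. The losses are bounded, so we may assume that $s$ and $\tau$ are below a small constant. Then
$$D\le N,\qquad \tau^2=D/N,\qquad \max\{s,\tau\}\le a,\qquad \rho a\le\tau.$$

A fixed ReLU architecture has pseudodimension $O(WL\log W)$ [17]. A $[-1,1]$-valued class of pseudodimension $V$ has, on any $N$ points, a supremum-norm $\epsilon$-net of log-size $O(V\log(N/\epsilon))$ [19, Theorem 12.2]. There are $(W+p)^{O(W)}$ architectures. Hence $\mathcal H$ has an $N^{-2}$-net of size $e^{CD}$ on any set of at most $N$ points.

**Step 1: the features.** We claim that, with probability at least $1-1/N$, for all $\theta,\theta'$,
$$|\langle v^g,H-H'\rangle|\le C(\tau\|H-H'\|+\tau^2),\qquad \langle v^g,u_{\cdot1}/q\rangle\ge c.\tag{10}$$
Greedy colouring splits the vertices into at most $\Lambda$ classes, within each of which the sets $\mathcal N_i$ are disjoint. Fix a class $I$ and condition on $(x_i)_{i\in I}$. The variables $g_i$, $i\in I$, are then independent, and the $v_i^g$ are centred.

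Apply Hoeffding's inequality over $N^{-2}$-nets for $\alpha$, $\phi$, $\mathcal G$, and $\mathcal H$ restricted to these points. With conditional probability at least $1-1/(2\Lambda N)$, uniformly in the parameters,
$$\Big|\sum_{i\in I}v_i^g(H_i-H_i')\Big|\le C\Big\{D\sum_{i\in I}(H_i-H_i')^2\Big\}^{1/2}+C,$$
$$\sum_{i\in I}v_i^gu_{i1}/q_i\ge\sum_{i\in I}\mathrm{Cov}(g_i,u_{i1}/q_i\mid x_i)-C\sqrt{DN}.$$
By (3), each covariance is at least $c\,\mathrm{Var}(g_i\mid x_i)$. These variances are bounded and independent across all $i$. Another application of Hoeffding's inequality shows that, with probability at least $1-1/(2N)$, their average is at least $\kappa-C\tau$ for all $g$. Summing over the classes proves (10).

From now on, fix such an $\mathbf x$ and a true parameter $\theta$.

**Step 2: the noise.** Consider a family of arrays $f$ with a supremum-norm $CN^{-2}$-net of size $e^{Cd'}$, where $d'\in\{d,D\}$. The independent variables $\sum_yf_{iy}Z_{iy}$ are bounded by $\|f\|_\infty/\rho$ and have variance at most $C\sum_yf_{iy}^2/\rho$. Bernstein's inequality gives, with probability at least $1-N^{-2}$,
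$$|\langle f,Z-u\rangle|\le C\{\sqrt{d'/n}\,\|f\|+(d'/n)\|f\|_\infty+1/N\}\quad\text{for all }f.\tag{11}$$
The last term covers approximation by the net, since $Z_{iy}\le N$.

Below we apply (11) to a bounded number of families, each Lipschitz in the parameters. We take $d'=D$ when the response network varies in the family, and $d'=d$ otherwise. The exceptional events add $O(N^{-2})$ to the risks.

**Step 3: a preliminary bound.** Taking $f=u'-u$ in (11) gives
$$\|Z-u'\|^2-\|Z-u\|^2\ge\tfrac12\|u-u'\|^2-CD/n.$$
So $\theta$ satisfies (4) for large $C_1$. Since $u$ and $u'$ are bounded, every $\theta'$ satisfying (4) has $\|u-u'\|\le Ca$. Put $\delta=e^{-\phi'}-e^{-\phi}$. By (2) and the definition of $q$,
$$\|H-H'\|\le C(a+|\delta|),\qquad \|q/q'-1\|\le C\rho a\le C\tau.\tag{12}$$

**Step 4: the tilt.** By (2), for each fixed $\theta'$,
$$\bar M_i(\theta'):=E_\theta M_i(\theta')=\frac{q_i}{q_i'}\Big\{\delta\frac{u_{i1}}{q_i}+H_i-H_i'\Big\},$$
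$$M_i(\theta')-\bar M_i(\theta')=\sum_y\frac{e^{-\phi'y}+\rho H_i'}{q_i'}(Z_{iy}-u_{iy}).$$
Replacing $h'$ by the true $h$ changes each coefficient in the last sum by at most $C\rho|H_i-H_i'|$. Apply (11) with $d'=d$ after this replacement, and with $d'=D$ to the difference. Uniformly over $\tilde g\in\mathcal G$ and $\theta'$,
$$|\langle v^{\tilde g},M(\theta')-\bar M(\theta')\rangle|\le Cs+C(\tau\|H-H'\|+\tau^2),\tag{13}$$
and the second term is absent when $h'=h$. Since $\bar M(\theta)=0$, the truth also satisfies (5) for large $C_1$.

Now let $\theta'$ satisfy (4) and (5). From (10), (12) and the Cauchy–Schwarz inequality,
$$|\langle v^g,\bar M(\theta')\rangle|\ge c|\delta|-C\tau(a+|\delta|).$$
Combining this with (5), (12) and (13) gives $c|\delta|\le Cs+C\tau(a+|\delta|)$. As $\tau$ is small,
$$|\hat\phi-\phi|\le C(s+a\tau),\qquad \|\hat H-H\|\le Ca.\tag{14}$$

**Step 5: the class probabilities.** Write $\|f\|_Z^2=\langle f^2,Z\rangle$, regarding a vector as an array constant in $y$. Apply (11) to $(H'-H)^2$ if $D\le n$, and to the constant array otherwise. With (14), this gives $\|\hat H-H\|_Z\le Ca$.

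We have $\omega_{i0}=1$ and $\omega_{i1}=(e^{-\phi}+\rho H_i)/(1+\rho H_i)$. The weights are therefore bounded above and below, and
$$\|\hat\omega-\omega\|_Z\le C(s+a\tau+\rho a).$$
Let $\varepsilon=\hat\mu-\mu$. Since $\sum_y\omega_{iy}(y-\mu_i)u_{iy}=0$, comparing (6) at $\hat\mu$ and $\mu$ gives
$$c\|\varepsilon\|_Z^2\le2\langle\omega(y-\mu)\varepsilon,Z-u\rangle+2\|\hat\omega-\omega\|_Z\|\varepsilon\|_Z+1/N.$$
By (11) with $d'=d$, the first term on the right is at most $C(s\|\varepsilon\|+s^2)$. Applying (11) to $(\mu'-\mu)^2$ gives $\|\varepsilon\|\le C(\|\varepsilon\|_Z+s)$. Together these yield $\|\varepsilon\|\le C(s+a\tau+\rho a)$. ∎

### 5.4 Proof of Corollary 3.3

We have $a_D\tau_D=\min\{1,\sqrt{D/N},D/\sqrt{nN}\}$. The values of $D$ in the two theorems lie between $WL/\log^5N$ and $CWL\log^2N$. This proves the first claim.

If $n\le N^{3/4}$, then $\rho\le N^{-1/4}$. For $D\le\sqrt N$ this gives $\rho a_D\le n^{-1/2}$, and for $D\ge\sqrt N$ it gives $\rho\le\tau_D$. The extra term in Theorem 3.2 is absorbed in both cases. ∎

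### 5.5 Proof of Proposition 4.1

Fix $\alpha=0$ and $\phi=1$, and write $\pi_y(H)=\rho e^yH/(1+\rho e^yH)$. Direct calculation gives
$$\frac{\pi_y(1/2)+\pi_y(3/2)}2=\pi_y(H^{(y)}),\qquad H^{(y)}=1-\frac{\rho e^y}{4(1+\rho e^y)}\in[3/4,1],$$
with $H^{(0)}-H^{(1)}\ge c\rho$. By the intermediate value theorem, some $\bar H\in[H^{(1)},H^{(0)}]$ satisfies $\sum_y\pi_y(H^{(y)})/\pi_y(\bar H)=2$. Put $\bar\mu=\pi_1(H^{(1)})/\{2\pi_1(\bar H)\}\in[3/8,1/2]$. Then
$$1-2\bar\mu=1-\frac{\pi_1(H^{(1)})}{\pi_1(\bar H)}=\frac{\pi_0(H^{(0)})}{\pi_0(\bar H)}-1\ge c\rho,$$
because $(\log\pi_y)'\ge1/4$ on $[3/4,1]$ and $\bar H$ is at least $c\rho$ from one endpoint.

Let $\beta=c_3a_D^2$ for a small $c_3\le1/2$, and let $U=\{i:x_i\le\beta\}$. Define $g_i^\zeta=\zeta$ on $U$ and $g_i^\zeta=(x_{i-1}+x_{i+1})/2$ elsewhere. Take $\mathcal G=\{g^0,g^{\bar\zeta}\}$ with $\bar\zeta=\sigma^{-1}(\bar\mu)$. Conditions (B2) and (B3) hold as stated.

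Since $N\beta\ge c_3\min\{D,N\}\gg\log N$, we have $N\beta/2\le|U|\le2N\beta$ with probability at least $1-1/N$. By a union bound, $\mathbf x$ is $3$-separated with probability at least $1-1/N$.

The first model uses $g^{\bar\zeta}$ and $H_i=\bar H$ everywhere. The competing models use $g^0$, with $H_i=1+w_i/2$ on $U$ and $H_i=\bar H$ elsewhere. Membership in $U$ is a step function of $x_i$, so this needs only $O(1)$ more weights and at most five more layers than Lemma 5.2.

The laws agree outside $U$. On $U$, the first law is the average of the laws for $w_i=\pm1$, by the choice of $\bar H$ and $\bar\mu$. For small $c_3$, conditions (C1)–(C3) hold with $b=0$ and $\eta=1$, so Lemma 5.3 gives total variation at most $1/N$. The two probability vectors are at distance at least $c\rho\sqrt\beta\ge c\rho a_D$. The argument of Section 5.2, part (ii), concludes the proof. ∎

### 5.6 Proof of Proposition 4.2

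Under $(0,g,0,\phi)$ we have $|\pi_{iy}/\rho_0-1|\le e^{\phi|y|}-1$. The labelling probability therefore satisfies $|\bar\pi_i/\rho_0-1|\le C\phi$.

Given $r_i=1$, the density of $y_i$ with respect to $N(\phi+g_i,1)$ is proportional to $\psi(y)=1/(1+\rho e^{\phi y})$. Its $\chi^2$-divergence from that normal law is
$$\mathrm{Var}(\psi)/(E\psi)^2\le C\,\mathrm{Var}(\rho e^{\phi y})\le C\rho^2\phi^2.$$
By the chain rule and Pinsker's inequality, replacing all these conditional laws by $N(\phi+g_i,1)$ costs at most $C\sqrt{n\rho^2\phi^2}$ in total variation.

Apply Lemma 5.3 to the indicators $r_i$ alone, with $\eta$, $b_i$ and $h_\pm$ as in Section 5.2. Attaching the same normal responses to both indicator laws cannot increase their distance. This proves the first claim. The risk bound follows as in Section 5.2, part (ii). ∎

## References

[1] F. Zhou, T. Li, H. Zhou, J. Ye and H. Zhu. Graph-based semi-supervised learning with nonignorable nonresponses. *NeurIPS*, 2019.

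[2] J. K. Kim and C. L. Yu. A semiparametric estimation of mean functionals with nonignorable missing data. *JASA*, 2011.

[3] J. Shao and L. Wang. Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika*, 2016.

[4] M. Bücker. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

[5] J. Chen, C. Donnat, O. Klopp and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.

[6] Y. Zhang, A. Chakrabortty and J. Bradic. Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. arXiv:2104.06667, 2021.

[7] G. Molenberghs, C. Beunckens, C. Sotto and M. G. Kenward. Every missingness not at random model has a missingness at random counterpart with equal fit. *JRSS B*, 2008.

[8] G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

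[9] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

[10] Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

[11] H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

[12] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[13] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

[14] E. Ruzomberka, H. Nikbakht, C. G. Brinton, D. J. Love and H. V. Poor. Derandomizing codes for the binary adversarial wiretap channel of type II. arXiv:2307.04222, 2023.

[15] P. Gopalan, D. Kane and R. Meka. Pseudorandomness via the discrete Fourier transform. *FOCS*, 2015.

[16] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092, 2024.

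[17] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[19] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
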